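# On the Undecidability of the Impact of Performative Risk Minimization for a Binary Random Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

A model provider who minimizes performative risk also steers the outcomes being predicted. Tsoy et al. (2025) computed the resulting bias and mean shift for a binary variable that forgets past predictions at a geometric rate. We determine how far such an analysis can go. We keep the single binary variable, the squared loss and the linear response, but allow reactions with arbitrary delays. The impact of performative risk minimization (PRM) then has a sharp threshold in the total strength of the response. The threshold is $1/2$ under slow deployment and $1/(1+\gamma)$ under rapid deployment, where $\gamma$ is the discount factor. Below it, the PRM path converges and its impact has a closed form. Arbitrarily little above it, the unique PRM path can exactly simulate any bounded ReLU recurrent network. In particular, the long-term bias and shift can be large and have an undecidable sign, even though the objective is strongly convex and naive retraining converges with negligible impact. Under slow deployment, a finite-state version of this result survives model error, approximate optimization and other proper losses.

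## 1. Introduction

Published predictions change behavior. A congestion forecast reroutes drivers, and an efficacy estimate alters the expectations of patients. Perdomo et al. (2020) proposed to account for such effects by minimizing the loss on the distribution that the model itself induces.

This objective rewards the provider for making the world easier to predict. Tsoy et al. (2025) asked what side effects this has over many deployments, and measured them by the *bias* of the predictions and the *shift* of the mean. In their model, the PRM path settles at an equilibrium or, in some numerical solutions, alternates between two values. They left richer responses open.

Behind their work lies a general question. If we know exactly how a population reacts to predictions, can we tell what PRM will eventually do to it? A linear, stable response of a single binary variable would seem to be the most favorable case.

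**Contributions** We answer this question for linear responses with arbitrary delays. Let $L<1$ be the total strength of the response, and put

$$
L^*=\begin{cases}1/2,&\text{slow deployment},\\ 1/(1+\gamma),&\text{rapid deployment}.\end{cases}
$$

If $L<L^*$, the answer is yes. The PRM path converges to an explicit limit that does not depend on the initial conditions (Theorem 4.1).

Our main result is that the answer is no once $L$ may exceed $L^*$ by any margin. For every discount factor, the PRM path can run an arbitrary computation, and the outcome decides which extreme the predictions occupy in the long run (Theorem 5.1). For example, under slow deployment there is one fixed response for which PRM changes the probability of the event by about $+25$ or $-25$ percentage points. No algorithm can tell from the initial conditions which of the two occurs (Corollary 5.3).

Finally, we show that complex behavior does not depend on exact arithmetic. Under slow deployment, approximate optimizers of any smooth symmetric proper loss can be made to run any Boolean network. For the squared loss, predicting their impact is PSPACE-hard (Theorem 5.4).

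## 2. Related Work

**Performative Prediction** Brown et al. (2022) extended the framework of Perdomo et al. (2020) to stateful environments. Miller et al. (2021) showed that the static performative risk is convex up to half of the sensitivity at which retraining converges. Our slow threshold is the same factor of two. Farina and Perdomo (2026) showed that no-regret learning yields a mixed form of stability. Anagnostides et al. (2026) proved that finding stable points is PPAD-complete just beyond the range in which retraining contracts. Our instances lie inside that range, and both the stable point and each individual optimal prediction are easy to compute.

**Impact of PRM** The closest work is Tsoy et al. (2025), from which we take the objective, the deployment cases and the impact measures. Oesterheld et al. (2023) bounded the bias of one-shot predictions under proper scoring rules. Boeken et al. (2025) removed it by scoring with an unbiased estimate of the divergence.

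**Complex Optimal Dynamics** Boldrin and Montrucchio (1986) showed that any smooth map is an optimal policy for some concave objective and a small enough discount factor. Nishimura et al. (1994) obtained optimal chaos under mild discounting. These constructions choose the utility or the technology freely, whereas we fix the loss and the discount factor and choose only a stable linear response. Chaos and Turing completeness are also known for multi-agent learning dynamics (Piliouras and Yu, 2022; Andrade et al., 2022). Our paths are those of a single optimizing provider.

**Computation with Delays** Saturated linear networks simulate Turing machines (Siegelmann and Sontag, 1995), and their stability is undecidable (Blondel et al., 2001). We borrow the idea of spreading a network over the time steps of one unit. Stelzer et al. (2021) do this with time-varying weights. Joshi et al. (2025) and Magen et al. (2026) do it with time-invariant weights placed to avoid collisions, using a window that grows with the computation. Those recurrences run forward in time and have unrestricted weights. An optimal prediction also depends on future predictions, and reaching the threshold leaves only an arbitrarily small total weight for the computation. Our proof is mainly concerned with these two obstacles.

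## 3. Model

### 3.1 Performative Prediction Framework

**Optimization Problem** Let $I=[-1/2,1/2]$. At time $t$, a variable $z\in\{-1/2,1/2\}$ has mean $p_t$, and the provider announces $\theta_t\in I$. For $\gamma\in(0,1)$, the *PRM path* $\theta^*$ minimizes the discounted expected squared loss

$$
J(\theta)=\sum_{t\ge0}\gamma^t\left(\theta_t^2-2\theta_tp_t^{\rm test}+\tfrac14\right).\tag{1}
$$

**Test Distribution** Under *slow deployment*, the population reacts before the prediction is scored, so $p_t^{\rm test}=p_{t+1}$. Under *rapid deployment*, $p_t^{\rm test}=p_t$.

### 3.2 Instance of Performative Problem

**Performative Response** Given a *history* $(\theta_t)_{t<0}$ in $I$ and $\pi\in I$, we assume

$$
p_{t+1}=(1-L)\pi+\sum_{k\ge0}\alpha_k\theta_{t-k},\qquad L=\sum_{k\ge0}|\alpha_k|<1.\tag{2}
$$

One can read $|\alpha_k|$ as the share of the population that follows or opposes the prediction made $k$ periods ago. The remaining share $1-L$ ignores predictions and has mean $\pi$. Up to a vanishing initial term, the model of Tsoy et al. (2025) is the case $\alpha_k=\alpha\beta^k$. A response has *finite memory* if only finitely many $\alpha_k$ are nonzero.

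To treat both deployment cases together, we write

$$
p_t^{\rm test}=c+\sum_{k\ge0}a_k\theta_{t-k},\qquad c=(1-L)\pi,\qquad A(x)=\sum_ka_kx^k.
$$

In the slow case, $a_k=\alpha_k$. In the rapid case, $a_0=0$ and $a_k=\alpha_{k-1}$. We denote the projection onto $I$ by $\operatorname{clip}$.

**Lemma 3.1** (Optimality Condition; proof in Appendix A.1). *Suppose that $q:=2\sum_k|a_k|\gamma^{k/2}<1$. Then $J$ is strongly convex in the norm $(\sum_t\gamma^t\theta_t^2)^{1/2}$, and its unique minimizer is the unique solution of*

$$
\theta_t=\operatorname{clip}\Big(c+\sum_ka_k\theta_{t-k}+\sum_k\gamma^ka_k\theta_{t+k}\Big),\qquad t\ge0.\tag{3}
$$

*If a path $\bar\theta$ in $I$ has the same history and satisfies (3) for $0\le t<T$, then $|\theta_t^*-\bar\theta_t|\le\gamma^{(T-t)/2}/(1-q)$ for all $t\geq 0$.*

The last sum in (3) is the incentive to steer. Without it, the provider would report $p_t^{\rm test}$.

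### 3.3 Measuring the Impact of PRM

We study $\mathrm{bias}_t=\theta_t-p_t^{\rm test}$ and $\mathrm{shift}_t=p_t-\pi$. Their *long-term values* are the limit points of their running averages. Our baseline is the *naive path* $\theta_t^n=p_{t-1}^{\rm test}$, which retrains on the last observed distribution.

**Proposition 3.2** (Proof in Appendix A.2). *For every $L<1$, the naive path converges to $c/(1-A(1))$. Its long-term bias is zero, and its long-term shift is at most $|\pi|$ in absolute value.*

## 4. Weak Performativity

**Theorem 4.1** (Proof in Appendix A.2). *If $L<L^*$, then for every history the PRM path is unique and converges to*

$$
\theta_\infty^*=\operatorname{clip}\left(\frac{(1-L)\pi}{1-A(1)-A(\gamma)}\right).
$$

This is the easier side of the threshold. The proof is a dominant-diagonal argument of the kind used in turnpike theory (Araujo and Scheinkman, 1977).

**Long-Term Bias and Shift** The mean converges to $c+A(1)\theta_\infty^*$. If $|\theta^*_\infty|<1/2$, we get

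$$
\mathrm{bias}_\infty^*=A(\gamma)\theta_\infty^*,\qquad \mathrm{shift}_\infty^*=(1-A(\gamma))\theta_\infty^*-\pi.
$$

For geometric memory, these are the limits found by Tsoy et al. (2025).

## 5. Strong Performativity

### 5.1 Perfect Information

Let $V$ be an $n\times n$ matrix with zero diagonal. It defines the ReLU recurrent network

$$
y_m=(Vy_{m-1})_+,\qquad m\ge0,
$$

with initial state $y_{-1}$. We call an orbit *admissible* if it stays in $[0,1]^n$ and the first nonzero value of its first coordinate, if there is one, equals $1$. If there is one, the orbit *halts*. Networks with self-loops, constant inputs and uniformly bounded orbits reduce to this form (Appendix A.6).

**Theorem 5.1** (Proof in Appendices A.3–A.5). *Fix either deployment case, $\gamma\in(0,1)$, $\varepsilon\in(0,1-L^*)$ and $V$. There is a finite-memory response with*

$$
L\le L^*+\varepsilon,\qquad|\pi|\le\varepsilon,\qquad q<1,
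$$

*together with an integer $M$ and affine maps $\mathrm{Enc}$ and $\mathrm{Dec}$, such that the following holds for every admissible orbit. Let $\theta^*$ be the unique PRM path with history $\mathrm{Enc}(y_{-1})$.*

*(a) If the orbit does not halt, then*

$$
\mathrm{Dec}(\theta^*_{mM},\dots,\theta^*_{mM+M-1})=y_m\quad\text{for all }m\ge0.
$$

*In each such block, at least $(1-\varepsilon)M$ predictions equal $-1/2$, and at least one equals $1/2$.*

*(b) If the orbit halts, then $\theta_t^*=1/2$ for all large $t$.*

*(c) Let $\sigma=1$ if the orbit halts and $\sigma=-1$ otherwise. Every long-term value of the bias is within $\varepsilon$ of $\sigma(1-L^*)/2$. Every long-term value of the shift is within $\varepsilon$ of $\sigma L^*/2$.*

*If $\gamma$ and $V$ are rational, all coefficients can be chosen algebraic.*

**Corollary 5.2** (Proof in Appendix A.6). *Let $F$ be a continuous self-map of $[0,1]^d$ with finitely many affine pieces. For every $\gamma$ and $\varepsilon$, there is a response with $L\le L^*+\varepsilon$ under which the PRM path reproduces every orbit of $F$ exactly, through affine encoding and decoding at regular intervals.*

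For instance, PRM can reproduce the chaotic tent map.

**Corollary 5.3** (Proof in Appendix A.6). *Fix either deployment case, a rational $\gamma$, and $0<\varepsilon<(1-L^*)/2$. There are one finite-memory response with algebraic coefficients and $L\le L^*+\varepsilon$, and a computable sequence of algebraic histories, with the following properties. For each history, the estimates in Theorem 5.1(c) hold with some sign $\sigma$. No algorithm determines $\sigma$ from the history, and none decides whether the PRM path converges.*

**Proof Idea** Almost all of the response is placed on the most recent prediction, at a strength that leaves the provider nearly indifferent to the level of the path. Weak delayed reactions then decide what happens. Predictions rest at $-1/2$, apart from short pulses whose sizes store the neurons.

The provider anticipates the effect of each pulse on later ones. Even a tiny distortion of this kind could eventually ruin an infinite computation. We add auxiliary pulses that make the anticipation term of each neuron exactly proportional to its own value, so that it can be absorbed into the shape of the pulse. Halting creates one long pulse, which widens until it covers all periods.

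**Comparison with Naive Path** In the same instances, Proposition 3.2 gives the naive path zero long-term bias and a long-term shift of at most $\varepsilon$. The environment is linear and forgets its past after finitely many steps. Thus, both the size of the impact and its unpredictability come from optimizing (1).

### 5.2 Imperfect Information

We now consider slow deployment with errors and other losses. Let predictions lie in $[-\bar\theta,\bar\theta]$, where $0<\bar\theta\le1/2$. Let $\Phi$ be an even $C^2$ function on this interval with $\Phi''>0$, and use the proper loss

$$
\ell(\theta,z)=-\Phi(\theta)-\Phi'(\theta)(z-\theta).
$$

This includes the squared loss, and the logarithmic loss when $\bar\theta<1/2$.

A *$\xi$-perturbed model* adds to (2) arbitrary functions of $(t,\theta_0,\dots,\theta_t)$ bounded by $\xi$. A path is *$\xi$-optimal* if no change of a single $\theta_t$ lowers the discounted loss by more than $\xi\gamma^t$. This covers a provider who approximately optimizes a slightly wrong model.

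A *NOR network* updates $n$ bits simultaneously, replacing each by the NOR of at most two other bits.

**Theorem 5.4** (Proof in Appendix A.7). *Fix $\Phi$, $\gamma$ and $\varepsilon\in(0,1/2)$. There is $\theta^\circ>0$ with the following property. For every NOR network and initial state, there are a response with $L\le1/2+\varepsilon$, $|\pi|\le\varepsilon$ and memory $\mathrm{poly}(n)$, a history, and $\xi\ge1/\mathrm{poly}(n)$ such that every $\xi$-optimal path of every $\xi$-perturbed model behaves as follows.*

*(a) If the first bit is never $1$, then $|\theta_t+\theta^\circ|\le\varepsilon\theta^\circ$ outside a set of times of upper density at most $\varepsilon$.*

*(b) Otherwise, $|\theta_t-\theta^\circ|\le\varepsilon\theta^\circ$ for all large $t$.*

*For the squared loss on $I$, we have $\theta^\circ=1/2$, and distinguishing (a) from (b) is PSPACE-hard.*

## 6. Discussion and Future Work

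**Case study: auditing a forecaster** Consider an auditor who knows the response exactly and wants to certify that a slowly deployed forecaster will not make an adverse event more common. If less than half of the population reacts, Theorem 4.1 settles the matter. If slightly more than half may react, no general procedure exists. Simulation does not provide one: in Corollary 5.3, the time at which the impact reverses has no computable bound, since such a bound would decide halting.

**Case study: choosing the objective** Under rapid deployment, $L<L^*$ means $\gamma<(1-L)/L$. The threshold therefore gives a sharp limit on the patience of the provider. Another option is the divergence scoring of Boeken et al. (2025). With two independent samples, the loss $(\theta-z)(\theta-z')$ has mean $(\theta-p^{\rm test})^2$. Its minimizer satisfies $\theta_t=p_t^{\rm test}$ and, by the proof of Proposition 3.2, converges for every $L<1$.

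**Limitations and future work** Our negative results concern specially constructed responses with long memory, and do not show that typical populations behave this way. Undecidability uses exact parameters. The robust statement gives PSPACE-hardness and is proved only for slow deployment. We also do not treat $L=L^*$. It would be useful to find natural classes of responses whose impact remains predictable above the threshold.

## Impact Statement

This work is theoretical. It identifies a limit on forecasting the side effects of performative learning, and conditions under which that limit does not apply.

---

# Supplementary Material

- Appendices A.1 and A.2 prove the results of Sections 3 and 4.
- Appendices A.3–A.6 prove Theorem 5.1 and its corollaries.
- Appendix A.7 proves Theorem 5.4.

## A. Proofs

We write $\operatorname{sat}$ for the projection onto $[0,1]$ and $(g*v)_t=\sum_kg_kv_{t-k}$. The sequence $\mathrm{box}_E$ is the indicator of $\{k:|k|\le E\}$.

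### A.1 Proof of Lemma 3.1

Let $F_t(\theta)$ be the argument of $\operatorname{clip}$ in (3). For paths with a common history, the map $\theta\mapsto\operatorname{clip}F(\theta)$ is a $q$-contraction in the complete metric $\sup_{t\ge0}\gamma^{t/2}|\theta_t-\theta'_t|$. Indeed, each of the two terms with index $k$ has Lipschitz constant at most $|a_k|\gamma^{k/2}$. So (3) has a unique solution $\theta^*$. The path $\bar\theta$ is within $\gamma^{T/2}$ of its image, and hence within $\gamma^{T/2}/(1-q)$ of $\theta^*$.

For bounded $v$ that vanishes at negative times,

$$
J(\theta+v)-J(\theta)=2\sum_t\gamma^t(\theta_t-F_t(\theta))v_t+\sum_t\gamma^t\Big(v_t^2-2v_t\sum_ka_kv_{t-k}\Big).
$$

By Cauchy–Schwarz, the second sum is at least $(1-q)\sum_t\gamma^tv_t^2$. If $\theta=\theta^*$ and $\theta^*+v$ is feasible, each term of the first sum is nonnegative by (3). ∎

### A.2 Proof of Proposition 3.2 and Theorem 4.1

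The naive path eventually satisfies $\theta_t=c+\sum_ka_k\theta_{t-1-k}$, which has the constant solution $x=c/(1-A(1))$. Put $e=\limsup_t|\theta_t-x|$. Subtracting the equations and using summability of $(a_k)$ gives $e\le Le$, so $e=0$. The mean has the same limit, and

$$
|x-\pi|=|\pi|\,\frac{L-A(1)}{1-A(1)}\le|\pi|.
$$

If $L<L^*$, then $q\le\sum_k|a_k|(1+\gamma^k)\le L/L^*<1$, so Lemma 3.1 applies. The number $\theta_\infty^*$ solves $x=\operatorname{clip}(c+(A(1)+A(\gamma))x)$. Since $\operatorname{clip}$ is 1-Lipschitz, $e=\limsup_t|\theta_t^*-\theta_\infty^*|$ satisfies $e\le(L/L^*)e$. Hence $e=0$. ∎

### A.3 Placing Several Channels on One Time Axis

Fix a number of *channels* $N$ and a positive integer $D$. Put

$$
Q=4N^2,\qquad s_i=D(i+Qi^2+Q^2i^3),\qquad M=10s_N.
$$

The base-$Q$ expansion of $(s_i+s_j+s_l)/D$ gives the first three power sums of $i,j,l$. Thus, a sum of three of the $s_i$ determines the multiset of its indices. The same follows for sums of two.

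*Frame* $m$ is the interval $[mM,(m+1)M)$. For $x\in D\mathbb Z$, the *cell* centered at $x$ consists of the times $x+k$ with offsets $-D/2\le k<D/2$. Cell $(m,i)$ is centered at $mM+s_i$. All other cells are *idle*.

A *connection* $j\to i$, where $j\ne i$, has a finitely supported filter $g$ and a delay $e\in\{1,2\}$. It contributes $g_k$ to the coefficient $h_{eM+s_i-s_j+k}$ of a sequence $h$. Given a path $u$, we call $\sum_kh_ku_{t-k}$ its *forward sum* and $\sum_k\gamma^kh_ku_{t+k}$ its *backward sum*.

**Lemma A.1.** *Let $u$ equal a pulse $v^{m,i}$, indexed by offsets, in each cell $(m,i)$, and vanish in idle cells. Suppose that the support radii of any pulse and any filter add up to less than $D/2$. Then $h$ is supported on lags of at least $M/2$, and the following hold.*

*(i) At offset $k$ of cell $(m,i)$, the forward and backward sums are, respectively,*

$$
\sum_{j\to i}(g*v^{m-e,j})_k\qquad\text{and}\qquad\sum_{i\to l}\sum_{k'}\gamma^{eM+s_l-s_i+k'-k}g_{k'-k}\,v^{m+e,l}_{k'},
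$$

*where $g$ and $e$ belong to the connection in the sum.*

*(ii) In an idle cell, the forward sum involves the connections of at most two ordered pairs of channels, each connection acting on a single pulse.*

*Proof.* Every lag is at least $M-s_N-D/2\ge M/2$. A pulse in cell $(m',l)$, passed forward through $j\to i$, lands inside the cell centered at $(m'+e)M+s_l+s_i-s_j$. Since $|s_l+s_i-s_j|\le M/5$, this center determines both $m'+e$ and $s_l+s_i-s_j$.

If $s_l+s_i-s_j=s_{i'}$, then $\{l,i\}=\{j,i'\}$. As $i\ne j$, we get $l=j$ and $i=i'$. This proves the forward formula. The backward formula follows by exchanging the roles of $i$ and $j$.

In an idle cell, we have $j\notin\{l,i\}$. If $(l',i',j')$ lands in the same cell, then $\{l,i,j'\}=\{l',i',j\}$ as multisets. Hence $j'=j$ and $\{l',i'\}=\{l,i\}$, which leaves at most two triples. ∎

### A.4 The Effect of the Most Recent Prediction

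Let $B\in(0,1)$ be rational, and let $W$ be a large integer. Our response is the sum of a long-lag sequence $h$ and one main coefficient. The main coefficient and its associated operator $K$ are

$$
\begin{aligned}
\text{slow:}&\quad a_0=\tfrac12(1-1/W),&&(Ku)_t=(1-1/W)u_t,\\
\text{rapid:}&\quad a_1=\tfrac1{1+\gamma},&&(Ku)_t=\frac{u_{t-1}+\gamma u_{t+1}}{1+\gamma}.
\end{aligned}
$$

We choose

$$
c=-B-\tfrac12\big(1-A(1)-A(\gamma)\big).\tag{4}
$$

In terms of $u=\theta+1/2$, condition (3) becomes

$$
u_t=\operatorname{sat}\big((Ku)_t+f_t\big),\qquad f_t=-B+\sum_kh_ku_{t-k}+\sum_k\gamma^kh_ku_{t+k}.\tag{5}
$$

We call $f$ the *force*. The next lemma shows that a small force saturates the path if it acts for long enough.

**Lemma A.2.** *Let $r\geq1$ be an integer, with $r\le W$ in the slow case. Suppose that $u\in[0,1]^{\mathbb Z}$ satisfies $u_s=\operatorname{sat}((Ku)_s+f_s)$ with some $f_s>1/r$ whenever $|s-t|<r$. Then $u_t=1$.*

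*Proof.* The tent $v_s=(1-|s-t|/r)_+$ satisfies $v-Kv\le1/r$. Suppose that $v-u$ has a positive maximum, attained at $s$. Then $|s-t|<r$ and $u_s<1$, so $u_s>(Ku)_s+1/r$. Therefore $(v-u)_s<(K(v-u))_s\le\max(v-u)$, a contradiction. ∎

Next, we construct a pulse that can be reproduced by a filter of small total weight.

**Lemma A.3** (Clock). *There is $\omega\in(0,1]$, independent of $W$, such that the following holds for all large $W$. There are a pulse $\chi$ with values in $[0,1]$ and support in $[-2W,2W]$, and a filter $g\ge0$ with support in $[-W,W]$, such that*

$$
\chi=\operatorname{sat}(K\chi+g*\chi-B),\qquad\sum_k\chi_k=W,\qquad\sum_kg_k=2B.
$$

*The set $P=\{k:\chi_k=1\}$ is an interval with $4W/5\le|P|\le W$, and $\chi\le1-\omega$ outside $P$.*

*Proof.* In the slow case, take $W\ge1/B$, $\chi=\mathbf 1_{[0,W)}$, $g=2B\,\mathrm{box}_0$ and $\omega=1$.

In the rapid case, put $r=\lceil8/B\rceil$ and consider the equation

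$$
R_t=\operatorname{sat}\big((KR)_t+t/r^2\big),\qquad t\in\mathbb Z.\tag{6}
$$

Iterating its right-hand side from zero gives an increasing sequence of nondecreasing functions. The limit $R$ is the least solution. Applying Lemma A.2 to $R$ and to $1-R$ shows that $R_t=1$ for $t\ge2r$ and $R_t=0$ for $t\le-2r$.

Set $g_k=r^{-2}$ for $|k|<4r$, set $g_k=0$ for $|k|>4r$, and set

$$
g_{-4r}=B-r^{-2}\sum_{|k|<4r}R_k,\qquad g_{4r}=B-r^{-2}\sum_{|k|<4r}(1-R_k).
$$

Then $g\ge0$ and $\sum_k g_k=2B$. The sequence $\varphi=g*R-B$ is nondecreasing and vanishes at $0$. Its increments equal $r^{-2}$ on $[-2r,2r]$, so $\varphi_t=t/r^2$ there. Outside this interval, $KR=R\in\{0,1\}$ and $\varphi_t$ has the sign of $t$.

Consequently, $R=\operatorname{sat}(KR+g*R-B)$. Since $K\mathbf 1=\mathbf 1$ and $\sum_k g_k=2B$, the sequence $1-R$ satisfies the same equation.

For $W\ge20r$, put $\chi_t=R_t-R_{t-W}$. On each window $[t-4r,t+4r]$, this coincides with $R$ or with a translate of $1-R$, so it satisfies the equation too. Its sum is $W$, and $P$ is an interval containing $[2r,W-2r]$. The values of $\chi$ lie in the finite set of values of $R$ and $1-R$. This set does not depend on $W$, which gives $\omega$. ∎

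Let $K_P$ be the restriction of the matrix $K$ to $P\times P$. Define

$$
G=(\mathrm{Id}-K_P)^{-1}=\sum_{j\ge0}K_P^j\ge0,\qquad\psi=G\mathbf 1.
$$

We extend sequences on $P$ by zero. We write $\Sigma(v)=\sum_kv_k$, $\Sigma_\gamma(v)=\sum_k\gamma^kv_k$ and $\mu=\Sigma(\psi)$. With $C_\gamma=(1+\gamma)/(1-\gamma)$, we have

$$
\mu\ge W^2/7,\qquad\max_k\psi_k\le C_\gamma W.\tag{7}
$$

In the slow case, this holds because $\psi=W$ on $P$. In the rapid case, $\psi_k$ is the expected exit time from $P$ of a nearest-neighbor walk with drift $-1/C_\gamma$ started at $k$. It is at least the distance from $k$ to the complement of $P$, so $\mu\ge|P|^2/4$. By optional stopping, it is at most $C_\gamma|P|$.

### A.5 Proof of Theorem 5.1

**Constants** First, choose $B$ small in terms of $\varepsilon,n,\gamma$. Put $\eta=B\omega/(14C_\gamma)$. Next, choose $W$ so large that Lemma A.3 applies and

$$
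\frac1W<\frac{B\eta}{10},\qquad\frac{21}W\sum_{i,j}|V_{ij}|\le\frac{B\omega}8.\tag{8}
$$

Finally, choose $D$ large. Below, $o(1)$ refers to $D\to\infty$ with all earlier constants fixed. It is uniform over times and admissible orbits.

We use $N=4n+11$ channels. In order, they are $3n$ *absorbers*, $n$ *neurons*, ten *clocks* and one *fuse*. A coordinate of the network and its neuron channel are denoted by the same letter.

**Pulse Shapes** Let $s_{\rm abs}$ be the position of the last absorber, and put $\kappa=\gamma^{s_{\rm abs}+D/2}$. Let $\zeta_k=\gamma^{-k}$ on $P$. For each neuron $i$, define

$$
\kappa_i=\gamma^{M-s_i}\kappa,\qquad\lambda_i=\frac{1-\kappa_i\Sigma(G\zeta)}\mu,\qquad\phi^i=\lambda_i\psi+\kappa_iG\zeta.
$$

Since $\kappa_i=o(1)$, we have $0<\lambda_i\le1/\mu$ and $\phi^i\ge0$. Moreover,

$$
\Sigma(\phi^i)=1,\qquad \phi^i_k-(K\phi^i)_k=\lambda_i+\kappa_i\gamma^{-k}\quad(k\in P).\tag{9}
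$$

By (7), $\eta W\phi^i\le B\omega/2+o(1)$.

**Absorber Weights** Let $V_i$ be row $i$ of $V$, viewed as a column vector, and put

$$
w_i=\big(\gamma^{s_i}\lambda_i\Sigma_\gamma(\phi^i)\big)^{1/2}V_i.
$$

Neurons satisfy $s_i\ge s_{\rm abs}+D$, so $\|w_i\|^2=o(\kappa)$. Hence the symmetric square root $S=(\kappa\,\mathrm{Id}-\sum_iw_iw_i^\top)^{1/2}$ exists.

Assign to the $3n$ absorbers the following vectors $w_d$: the vectors $-w_i$, the columns of $S$, and the columns of $-S$. Since $x_+-(-x)_+=x$, every $y\in\mathbb R^n$ satisfies

$$
\sum_iw_i(w_i\cdot y)_++\sum_dw_d(w_d\cdot y)_+=\Big(\sum_iw_iw_i^\top+S^2\Big)y=\kappa y.\tag{10}
$$

Put $x_d=(\gamma^{s_d}\Sigma_\gamma(\psi))^{-1/2}w_d$. Because $\|w_d\|^2\le\kappa$ and $s_d\le s_{\rm abs}$, we have $\|x_d\|^2\le\gamma^{D/2}/\Sigma_\gamma(\psi)=o(1)$.

**Connections** Let $\rho=\gamma^M$, and let $g$ be the filter of Lemma A.3. The sequence $h$ consists of the following connections.

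| From | To | Filter | Delay |
|---|---|---|---|
| each clock | each other clock | $-\frac{\rho}{9(1-\rho)}\,g$ | 1 |
| each clock | each other clock | $\frac1{9(1-\rho)}\,g$ | 2 |
| each clock | each neuron and absorber | $\frac B{10}\,\mathrm{box}_0$ | 1 |
| neuron $j$ | neuron $i\ne j$ | $\lambda_iV_{ij}\,\mathrm{box}_W$ | 1 |
| neuron $j$ | absorber $d$ | $x_{dj}\,\mathrm{box}_W$ | 1 |
| each clock and the first neuron | fuse | $\frac B{10W}\,\mathrm{box}_{50W}$ | 1 |

We call the fourth and fifth rows the *data connections*. By (7) and (8), their total absolute weight is at most $B\omega/8+o(1)$. Summing over all rows gives $\|h\|_1\le(4n+135)B$. The negative coefficients have total absolute weight at most $B/8+o(1)$. All lags are at least $M/2$, so the backward sum of any path in $[0,1]$ is $o(1)$.

It follows that $L=L^*+O(B)$ and $A(1)=L^*+O(B)$, with constants depending only on $n$ and $\gamma$. By (4), $c$ and $\pi=c/(1-L)$ are also $O(B)$. Finally, $q=1-1/W+o(1)$ in the slow case and $q=2\sqrt\gamma/(1+\gamma)+o(1)$ in the rapid case. In both cases, $1-q$ stays bounded away from zero as $D$ grows.

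**Candidate Path** Given an admissible orbit, define $\bar u$ by placing these pulses in frame $m$:

- $\chi$ in each clock channel, for every $m\in\mathbb Z$;
- $\eta Wy_{m,i}\,\phi^i$ in neuron $i$, for $m\ge-1$;
- $\eta W(x_d\cdot y_{m-1})_+\,\psi$ in absorber $d$, for $m\ge0$.

Elsewhere, including the fuse, $\bar u=0$. Every pulse takes values in $[0,1]$ and has sum at most $W$. The history $\mathrm{Enc}(y_{-1})$ is the restriction of $\bar u-1/2$ to negative times, which is affine in $y_{-1}$. The map $\mathrm{Dec}$ sums $\theta+1/2$ over each neuron cell and divides by $\eta W$.

We now check (5) for $\bar u$ at times $t\ge0$, using Lemma A.1.

*Idle cells.* An ordered pair of clocks contributes at most $\frac{2B}9\cdot\frac{1+\rho}{1-\rho}\le B/4$ to the forward sum. A pair from the third or sixth row contributes at most $B/10$, and a data connection at most $B/8+o(1)$. At most two pairs contribute, so $f\le-B/2+o(1)<0$. Thus (5) holds.

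*Clock cells.* The two delays have weights proportional to $-\rho$ and $1$, and the forward sum is exactly $g*\chi$. The backward contributions of each other clock cancel, because $\rho\cdot(-\rho)+\rho^2\cdot1=0$. The fuse contributes nothing. Neurons and absorbers add a nonnegative backward term supported on $P$, where $\chi$ already equals $1$. So (5) follows from Lemma A.3.

*Neuron and absorber cells, outside $P$.* The constant $-B$ and the ten clocks together give $-B+B\chi_k\le-B\omega$. Therefore

$$
K\bar u+f\le B\omega/2-B\omega+B\omega/8+o(1)<0,
$$

which agrees with $\bar u=0$.

*Absorber cells, on $P$.* Here the clocks cancel $-B$ exactly. Since $|P|\le W$, the filter $\mathrm{box}_W$ sums the entire pulse of each neuron. Absorbers have no outgoing connections, so $f=\eta W\,x_d\cdot y_{m-1}$. If this is nonnegative, then $K\bar u+f=\bar u$ by the definition of $\psi$. Otherwise, the pulse is zero and the force is negative. In both cases, (5) holds.

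*Neuron cells, on $P$.* Consider neuron $j$ at offset $k$. The backward contribution of neuron $i$ is

$$
\gamma^{M+s_i-s_j-k}\lambda_iV_{ij}\,\eta Wy_{m+1,i}\,\Sigma_\gamma(\phi^i)=\eta W\gamma^{M-s_j-k}\,w_{ij}(w_i\cdot y_m)_+.
$$

The contribution of absorber $d$ has the same form, with $w_d$ in place of $w_i$. By (10), the whole backward sum is $\eta W\kappa_j\gamma^{-k}y_{m,j}$. Hence

$$
f=\eta W\big(\lambda_j(Vy_{m-1})_j+\kappa_j\gamma^{-k}y_{m,j}\big).
$$

If $(Vy_{m-1})_j\ge0$, it equals $y_{m,j}$, and (9) gives $K\bar u+f=\bar u$. Otherwise, $y_{m,j}=0$ and $f<0$. Again, (5) holds.

*Fuse cells.* The backward sum is zero, and the clocks contribute at most $B$. So (5) holds in frame $m$ whenever $y_{m-1,1}=0$. If instead $y_{m-1,1}=1$, then

$$
f=B\eta/10\quad\text{for }|k|\le48W,\qquad f=-B\quad\text{for }|k|>52W.\tag{11}
$$

**Orbits That Do Not Halt** In this case, $\bar u$ satisfies (5) at all times $t\ge0$. By Lemma 3.1, $\theta^*=\bar u-1/2$. The pulses occupy at most $N(4W+1)=o(M)$ periods of each frame, and the clocks reach $1$. This proves (a).

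**Orbits That Halt** Let $\tau\ge-1$ be the first index with $y_{\tau,1}=1$. Let $T$ be the center of the fuse cell in frame $\tau+1$. Then $\bar u$ satisfies (5) for $0\le t<T-52W$.

Write $u^*=\theta^*+1/2$, and let $f^*$ be its force. For $|t-T|\le48W$, the forward sum involves only times up to $T+48W-M/2$. At those times, Lemma 3.1 gives

$$
|u^*-\bar u|\le\frac{\gamma^{(M/2-100W)/2}}{1-q}=o(1).
$$

By (11) and (8), $f_t^*=B\eta/10+o(1)>1/W$ for $|t-T|\le48W$. Lemma A.2, with $r=W$, yields $u^*=1$ on $[T-47W,T+47W]$.

We show that this run of ones grows. Let $\Lambda$ be the central lag of one connection from a clock to the fuse. Suppose that $u^*=1$ on $[t_1,t_2]\subset[0,\infty)$, where $t_2-t_1\ge20W$. If $t-\Lambda\in[t_1-30W,\,t_2+30W]$, then this connection sees at least $20W$ ones and contributes at least $2B$. Whatever the rest of the path is,

$$
f_t^*\ge-B+2B-B/8-o(1)>1/W.
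$$

By Lemma A.2, $u^*=1$ on $[t_1+\Lambda-29W,\;t_2+\Lambda+29W]$.

By induction, $u^*=1$ on an interval of radius $47W+29jW$ centered at $T+j\Lambda$, for every $j\ge0$. Consecutive intervals eventually overlap, so they cover a half-line. This proves (b).

**Impact** Every limit point $x$ of the running average of $\theta^*$ equals $\sigma/2+o(1)$. Because the memory is finite, the corresponding long-term bias and shift are $(1-A(1))x-c$ and $c+A(1)x-\pi$. Our estimates of $A(1)$, $c$ and $\pi$ give (c).

**Coefficients** Suppose that $\gamma$ and $V$ are rational. Every solution of (6) has fixed values outside $(-2r,2r)$, so the solutions form a finite union of rational polytopes. The least solution is a vertex of one of them, and hence rational. We may also take $\omega$ rational. All other coefficients arise by arithmetic operations and square roots of positive numbers or positive definite matrices. They are therefore algebraic. ∎

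### A.6 Proof of Corollaries 5.2 and 5.3

**Normal Form** Consider a recursion $y\mapsto(Uy+b)_+$ and a uniformly bounded family of its orbits. A constant neuron removes $b$. The recursion is then positively homogeneous, so we can scale the orbits into the unit cube. We may add a new first neuron that is either zero or reads a chosen linear function of the state. Finally, let $U'$ be the resulting matrix, and replace it and the state $y$ by

$$
V=\begin{pmatrix}0&U'\\U'&0\end{pmatrix}\qquad\text{and}\qquad(y,y).
$$

This makes the diagonal zero.

**Corollary 5.2** Every continuous function on $\mathbb R^d$ with finitely many affine pieces is computed exactly by a feedforward ReLU network (Arora et al., 2018). Apply this to the coordinates of $F\circ\operatorname{sat}$. The outputs are nonnegative, so we can apply a ReLU to them and identify the output layer with the input layer.

Initialize the input layer with $x$, and the other layers with their values on input $0$. Every layer then always holds its values on some input from the cube, so the orbits are uniformly bounded. After $j$ passes through the layers, the input layer holds $F^j(x)$. Pass to the normal form with a zero first neuron, and apply Theorem 5.1(a). ∎

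**Corollary 5.3** We use the following result of Siegelmann and Sontag (1995). There are a rational matrix $U$, a rational vector $b$, and a computable encoding of the inputs of a universal Turing machine as rational points $x_0\in[0,1]^d$. Under $x_{m+1}=\operatorname{sat}(Ux_m+b)$, a designated coordinate stays $0$ forever if the machine does not halt. If the machine halts, this coordinate stays $0$ until it takes the value $1$.

Since $\operatorname{sat}(s)=s_+-(s-1)_+$, we can represent each coordinate as the difference of two bounded ReLU neurons. Pass to the normal form, with a first neuron that reads the designated coordinate at its original scale. The orbits are admissible, and they halt exactly when the machine does. By Theorem 5.1, the machine halts if and only if $\sigma=1$, and if and only if the PRM path converges. ∎

### A.7 Proof of Theorem 5.4

**A Boolean Recurrence** Use Appendix A.3 with $n$ bit channels, ten clocks and a fuse. Put $E=2n+9$ and $D=2E+\lceil1/\varepsilon\rceil$. All connections have delay one, with the following filters:

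- $\mathrm{box}_0$ from each clock to each other clock, and from nine fixed clocks to each bit;
- $-\mathrm{box}_0$ to each bit from each of its inputs;
- $\mathrm{box}_E$ to the fuse from eight fixed clocks and from the first bit.

Consider the recurrence $u_t=\mathbf 1[\sum_kh_ku_{t-k}\ge9]$. Its history has a one at the center of every clock cell, the initial bits at the centers of their cells in frame $-1$, and zeros elsewhere.

By Lemma A.1, the sum equals $9$ at a clock center. At a bit center, it equals $9$ minus the number of active inputs. It is zero elsewhere in these cells and at most $2$ in idle cells. In the fuse cell, it equals $8$ plus the previous first bit for $|k|\le E$, and is zero otherwise.

Thus the recurrence simulates the network until the fuse fires. If the first bit is never $1$, ones have upper density at most $1/D\le\varepsilon$. Otherwise, a run of $2E+1$ ones appears. Let $\Lambda$ be the central lag of a fuse connection. The negative weights total at most $2n$, and $E-2n=9$. So a run $[t_1,t_2]$ of at least $E$ ones produces the run $[t_1+\Lambda-1,t_2+\Lambda+1]$. As before, $u_t=1$ for all large $t$.

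With $\sigma_t=2u_t-1$ and $b=\sum_kh_k-17$, the recurrence reads

$$
\sigma_t=\operatorname{sign}\Big(b+\sum_kh_k\sigma_{t-k}\Big),
$$

and the argument is always an odd integer. Both the memory and $H=|b|+\|h\|_1$ are polynomial in $n$.

**The One-Period Loss** If the mean is $a\theta+x$, the expected loss is $r_a(\theta)-x\Phi'(\theta)$, where

$$
r_a(\theta)=-\Phi(\theta)+(1-a)w(\theta),\qquad w(\theta)=\theta\Phi'(\theta).
$$

The function $r_a$ is even, and $r_a(\theta)-r_a(0)=\Phi''(0)(1/2-a)\theta^2+o(\theta^2)$. Hence zero is not a minimizer when $a>1/2$.

The function $m(a)=\min_\theta r_a(\theta)$ is concave, so it has a second-order expansion at almost every point. Fix such a point $a\in(1/2,1/2+\varepsilon/2)$, and let $\theta^\circ>0$ minimize $r_a$. Then $m'(a)=-w(\theta^\circ)$. For a constant $C$ and all small $|\delta|$, the inequality $r_{a+\delta}(\theta)\ge m(a+\delta)$ gives

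$$
r_a(\theta)-m(a)\ge\delta\big(w(\theta)-w(\theta^\circ)\big)-C\delta^2.
$$

Take $\delta$ to be a small fixed multiple of $w(\theta)-w(\theta^\circ)$. Since $w$ is even and strictly increasing on $[0,\bar\theta]$, with $w'(\theta^\circ)>0$, we obtain $c_0>0$ such that

$$
r_a(\theta)-m(a)\ge c_0(|\theta|-\theta^\circ)^2.
$$

Suppose that $\theta$ minimizes $r_a(\theta)-x\Phi'(\theta)$ up to an error smaller than $|x|\Phi'(\theta^\circ)$. Comparing with $\operatorname{sign}(x)\theta^\circ$ gives $c_0(|\theta|-\theta^\circ)^2<x\Phi'(\theta)$. Thus $\theta$ has the sign of $x$. With $C_\Phi=\max|\Phi'|$, we get

$$
c_0\big(\theta-\operatorname{sign}(x)\theta^\circ\big)^2\le C_\Phi|x|.\tag{12}
$$

**The Response** Put $\nu=\varepsilon\theta^\circ/H$. Choose an inverse-polynomial $\eta$ with $\eta H\le\min\{c_0\nu^2/C_\Phi,\varepsilon/8\}$. For an integer $\Delta$, define

$$
p_{t+1}=a\theta_t+x_t,\qquad x_t=\eta\Big(b\theta^\circ+\sum_kh_k\theta_{t-\Delta k}\Big).
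$$

Then $L\le1/2+\varepsilon$ and $|\pi|\le\varepsilon$. Use the history $\theta_t=\theta^\circ\sigma_{\lfloor t/\Delta\rfloor}$.

Changing $\theta_t$ alone changes the later unperturbed losses by at most $\gamma^{t+\Delta}C_\Phi\eta H$ in total. It changes the perturbation terms by at most $2\gamma^tC_\Phi\xi/(1-\gamma)$. So, on a $\xi$-optimal path, $\theta_t$ minimizes $r_a(\theta)-x_t\Phi'(\theta)$ up to the error

$$
\xi+\frac{2C_\Phi\xi}{1-\gamma}+\gamma^\Delta C_\Phi\eta H.
$$

We can make this smaller than $\eta\theta^\circ\Phi'(\theta^\circ)/2$ with $\Delta=O(\log H)$ and $\xi\ge1/\mathrm{poly}(n)$.

We claim that $|\theta_t-\theta^\circ\sigma_{\lfloor t/\Delta\rfloor}|\le\nu$ for all $t$. Assume this at all earlier times. Since $H\nu\le\theta^\circ/2$, the number $x_t$ has sign $\sigma_{\lfloor t/\Delta\rfloor}$ and satisfies $\eta\theta^\circ/2\le|x_t|\le\eta H$. Inequality (12) gives the claim at time $t$. Statements (a) and (b) follow.

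**Hardness** For the squared loss, $r_a(\theta)=(1-2a)\theta^2+1/4$. Thus $\theta^\circ=1/2$, any rational $a$ in the chosen interval works, and a rational instance can be built in polynomial time.

One step of a polynomial-space Turing machine is computed by a layered NOR circuit of polynomial size and depth at least two. Identify its output layer with its input layer, and initialize all layers with their values on the initial configuration. Let the first bit indicate the accepting state. This bit equals $1$ at some time exactly when the machine accepts. Hence distinguishing (a) from (b) is PSPACE-hard. ∎
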